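# From Rare Responsibility to Low Anticipated Responsibility in Multiagent Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent anticipates responsibility for an outcome if some behaviour of the other agents would leave it responsible. Agents who anticipate no contributive responsibility for an avoidable failure are known to avoid it together, but often they have no such plans. We prove a quantitative converse for agents who choose among finitely many plans, simultaneously and with independent randomness. Suppose that under some protocol each agent is contributively responsible for failure with probability at most $\lambda$. We construct an attribution rule that places a full unit of responsibility inside every minimal sufficient coalition of at most $k$ agents. Under this rule an agent following the protocol has expected share at most $4\lambda^{1/k}$, whatever plans the others choose. The rule depends on the protocol and reads the initial state and the joint plan. The bound does not depend on the number of agents, and its exponent is optimal. We also give a tight bound in terms of the protocol's overall probability of failure. Finally, we bound the failures of agents who only minimise their own anticipated share under these rules, and show that the $k$-th root cannot be avoided there either.

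## 1 Introduction

Rules for attributing responsibility affect what agents do as well as how they are judged. Parker, Grandi and Lorini [12] turned this observation into a method of coordination. In their model an agent *anticipates* responsibility in a plan if it would be responsible for some initial state that it considers possible and some plans of the other agents. They show that if no agent anticipates contributive responsibility for an avoidable outcome, then the outcome does not occur. No agent needs to communicate with the others or to predict their behaviour.

The method stops working when every plan carries some risk. This is the usual situation for identical agents who must randomise to break a symmetry, or for agents who lack information about the world. An agent might be involved in an accident once in a million executions, and still be certain to be involved if the others act against it. Responsibility is then rare on average, but anticipation looks at the worst case.

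This paper asks how far the method can be taken. Given *any* way of behaving that works well, can responsibility be divided so that each agent is able to keep its own anticipated responsibility low? We only allow responsibility to be given to agents who causally contributed to the outcome.

We answer this for finite sets of plans that are chosen simultaneously and independently. Call the plans of a minimal coalition that guarantees the outcome a *cause*. Given a randomised protocol for $n$ agents, we design a rule which reads the initial state and the joint plan, and gives a total share of at least 1 to every cause with at most $k$ members.

- **Individual risk.** If each agent is contributively responsible with probability at most $\lambda$ under the protocol, then each agent's worst-case expected share can be made at most $4\lambda^{1/k}$ (Theorem 1). There is no restriction on $n$, or on how many others an agent can interact with. This is our main result.
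- **Collective risk.** If the protocol fails with probability at most $\varepsilon\le e^{-k}$, then the bound can be made $\varepsilon^{1/k}/k$ (Theorem 2).
- **Coordination.** Suppose also that every failure has a cause with at most $k$ members. Under the second rule, agents who each minimise their anticipated share fail with probability at most $u=n\varepsilon^{1/k}/k$ (Theorem 3).
- **Tightness.** For $k\le n$ and rational $\varepsilon^{1/k}$, there are planning problems where the bound $\varepsilon^{1/k}/k$ cannot be lowered, and where such agents fail with probability at least $u/(1+u)$ under every rule of this kind (Theorem 4).

For collisions between pairs of vehicles, Theorem 1 turns an accident rate of $\lambda$ per vehicle into a guarantee of $4\sqrt\lambda$ for each vehicle against all the others. This holds even in a population so large that some collision is almost certain.

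Section 2 compares our results with earlier work. Section 3 presents the model and a running example. Section 4 defines attribution rules and states our results. Section 5 gives the procedure behind the main theorem, and Section 6 concludes. Complete proofs are in the supplementary material.

## 2 Related Work

Our starting point is the work of Parker et al. [12], from which we take the planning setting, anticipation, and contributive responsibility. The last of these comes from Braham and van Hees [3]. The coordination theorem of Parker et al. is the zero-risk case of our Proposition 1, and is related to the composition of dominant strategies in distributed synthesis [6]. Later work connects anticipation to dominant and best-effort strategies [7] and to regret over several values [13]. These papers fix a notion of responsibility and study the plans or strategies that it recommends. We start from the behaviour and construct the attribution.

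Another line of work measures degrees of responsibility. Chockler and Halpern [5] use structural equations. Baier et al. [2], Triantafyllou et al. [17] and Mu and Najib [10] use the Shapley value and related indices, and the last two papers also consider incentives. None of them bounds an agent's worst-case share by its average-case involvement. Example 2 shows that no such bound holds for the natural rule that splits each collision evenly.

Shalev-Shwartz et al. [16] design rules of blame for driving, with the aim that there are no accidents if each vehicle avoids blame. Our results show that probabilistic rules of this kind exist for arbitrary outcomes, though only for plans that are chosen simultaneously.

The closest mathematical work is that of Alon et al. [1]. If a prescribed strategy profile misses its target with probability at most $\varepsilon$, they identify a single deviator with error $O(\sqrt{n\varepsilon})$. Yin [18, Lemma 1], following Cardozo [4], gives the bound $2\sqrt\varepsilon$. Their setting is broader than ours in that strategies react to the play and only the play is observed. However, these bounds assume that at most one agent deviates, and they allow any agent to be blamed. We let all the other agents deviate, and must place responsibility inside each cause.

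If any agent may be blamed, there is a standard argument for our setting. Reveal the plans one at a time, and blame an agent whose plan multiplied the conditional probability of failure by at least $\varepsilon^{-1/n}$. This gives the bound $\varepsilon^{1/n}$. It is a relative of the Loomis–Whitney inequality [9] and of the decompositions in [15], and we do not claim it as new. It can blame an agent who belongs to no cause, and it becomes useless as $n$ grows. Theorem 2 modifies this argument, while Theorem 1 needs a different one.

We borrow two further ideas. The scores that we give to agents are, up to scaling, conditional e-values [14]. Our Lemma 1 adapts the minimal fragments of Park and Pham [11].

## 3 Model

### 3.1 Agents, Plans and Outcomes

We have a set of agents $\mathit{Agt}=\{1,\dots,n\}$ and a deterministic action theory as in [12]. Agent $i$ has a finite non-empty set $X_i$ of *plans*, which are action sequences of a common length. A *joint plan* is a tuple $x=(x_1,\dots,x_n)$, and $x_{-i}$ denotes the plans of all agents except $i$.

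There is a finite set $S$ of possible initial states. Each agent has a partition of $S$ into *epistemic sets*, and $S_i(s)$ is the set of agent $i$ that contains $s$. Fixing the true initial state gives a planning domain in the sense of [12].

A joint plan $x$ and an initial state $s$ generate a history $H^{x,s}$. The outcome to be avoided is a formula $\omega$ of linear temporal logic over finite traces [8], which may mention the agents' actions. We call all of this data a *planning problem*.

The outcome is *avoidable* in $s$ if $H^{y,s}\not\models\omega$ for some joint plan $y$. We say that $x$ *fails* in $s$ if $H^{x,s}\models\omega$ and $\omega$ is avoidable in $s$.

A *partial plan* $a$ gives a plan $a_i$ to each member of a non-empty coalition $J(a)$. We write $i\in a$ for $i\in J(a)$, and $|a|$ for the number of members. We write $a\subseteq b$ if $b$ extends $a$.

### 3.2 Mixed Plans and Protocols

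A *mixed plan* for $i$ is a probability distribution on $X_i$.

**Definition 1 (Protocol).** A protocol $\mu$ gives a mixed plan $\mu_{i,Q}$ for each agent $i$ and each of its epistemic sets $Q$. In state $s$ the joint plan is drawn from the product distribution $\mu^s=\prod_i\mu_{i,S_i(s)}$.

In words, each agent randomises privately, using only what it knows about the initial state.

**Example 1 (Changing Bays).** There are $n\ge4$ robots, each in its own loading bay. In a single step, each robot either drives to the bay of another robot or stays where it is. Two robots collide if each drives to the bay of the other. The outcome $\omega$ is that some robot stays or some pair collides. Without a convention that distinguishes the robots, the natural protocol is for each to pick one of the other $n-1$ bays uniformly at random.

## 4 Formalising Shares of Responsibility

### 4.1 Causes and Risk

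**Definition 2 (Cause).** Let $\omega$ be avoidable in $s$. A partial plan $a$ is *sufficient* in $s$ if every joint plan extending $a$ fails in $s$. It is a *cause* in $s$ if it is sufficient and no smaller partial plan $b\subseteq a$ is sufficient. There are no causes in a state where $\omega$ is unavoidable.

In [12], agent $i$ bears *causal contributive responsibility* (CCR) if it belongs to a coalition $J$ whose plans guarantee $\omega$ while those of $J\setminus\{i\}$ do not. This holds exactly when $i$ belongs to a cause $a\subseteq x$. Indeed, every minimal sufficient subcoalition of such a $J$ contains $i$, and conversely $J(a)$ is such a coalition.

Every failing joint plan contains a cause. A planning problem has *width at most $k$* if every failing joint plan contains a cause with at most $k$ members. The width is always at most $n$.

**Definition 3 (Risk).** The *collective risk* and the *individual risks* of a protocol $\mu$ are

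$$\varepsilon(\mu)=\max_{s}\ \Pr_{x\sim\mu^s}[x\text{ fails in }s],$$

$$\lambda_k(\mu)=\max_{s,\,i}\ \Pr_{x\sim\mu^s}[\,i\in a\text{ for some cause }a\subseteq x\text{ in }s\text{ with }|a|\le k\,].$$

We write $\lambda(\mu)$ for $\lambda_n(\mu)$, which is the largest probability with which an agent bears CCR. Thus $\lambda_k(\mu)\le\lambda(\mu)\le\varepsilon(\mu)$. In a large population $\lambda(\mu)$ can be very small while $\varepsilon(\mu)$ is close to 1.

### 4.2 Attribution Rules

**Definition 4 (Attribution Rule).** A *$k$-rule* $\rho$ gives each agent a share $\rho_i(x,s)\in[0,1]$ for each joint plan and initial state, such that:

1. $\rho_i(x,s)=0$ unless $i$ bears CCR in $(x,s)$;
2. $\sum_{i\in a}\rho_i(x,s)\ge1$ for every cause $a\subseteq x$ in $s$ with $|a|\le k$.

In words, only contributors receive a share, and every cause with at most $k$ members is fully answered for by its own members. One accident cannot be excused by blaming somebody for another. An $n$-rule covers all causes.

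**Definition 5 (Anticipated Share).** Under a rule $\rho$, the anticipated share of agent $i$ in the mixed plan $\sigma_i$ and epistemic set $Q$ is

$$\mathrm{Ant}_i^\rho(\sigma_i,Q)=\max_{s\in Q}\ \max_{x_{-i}}\ \mathbb E_{x_i\sim\sigma_i}\,\rho_i(x,s).$$

For a protocol $\sigma$ we put $\mathrm{Ant}^\rho(\sigma)=\max_{i,Q}\mathrm{Ant}^\rho_i(\sigma_{i,Q},Q)$. We call $\sigma$ *cautious* for $\rho$ if every $\sigma_{i,Q}$ minimises $\mathrm{Ant}^\rho_i(\cdot,Q)$.

The maximum allows the other agents to collude, to know the rule and the state, and to ignore any protocol. They only lack the result of $i$'s private draw. Cautious protocols exist by compactness, and each agent can choose its part of one without consulting the others.

If every agent bearing CCR is given share 1, then a deterministic plan has anticipated share 1 exactly when it anticipates CCR in the sense of [12].

**Example 2 (Changing Bays, continued).** The causes with at most two members are a robot staying and a pair colliding. The uniform protocol therefore has $\lambda_2=1/(n-1)$. However, if all other robots drive to the bay of $i$, then $i$ bears CCR whatever it does.

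Consider the 2-rule that gives share 1 for staying and $1/2$ to each robot in a collision. Every mixed plan that never stays has anticipated share $1/2$, and no mixed plan does better. For even $n$, a cautious protocol can therefore produce $n/2$ collisions with certainty.

### 4.3 Bounding Anticipated Responsibility

Our main result shows that the difficulty in Example 2 can always be reduced by choosing a better rule.

**Theorem 1.** *For every planning problem, protocol $\mu$ and integer $k\ge1$, there is a $k$-rule $\rho$ with*

$$\mathrm{Ant}^\rho(\mu)\le4\,\lambda_k(\mu)^{1/k}.$$

*Proof (sketch).* We put weights on partial plans so that those involving any one agent have total weight at most 1. We then examine the agents one at a time. Each receives a score that measures how much of this weight agrees with its plan. Examining an agent can move weight onto others, so colluding agents may try to concentrate weight on a victim. We prevent this by choosing the next agent according to the weight that has just been moved. A compliant agent then has expected score at most 2. In the non-trivial case the scores in each cause of size at most $k$ sum to at least $1/(2\lambda_k(\mu)^{1/k})$, and we scale the scores to obtain shares. The full proof is in Section A.2. ∎

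If shares must be 0 or 1, we can round those of at least $1/k$ up and the rest down. This gives a $k$-rule and multiplies the bound by at most $k$.

Large causes can be divided evenly at little cost. This gives a bound for causes of all sizes.

**Corollary 1.** *If $\lambda(\mu)\le e^{-L}$ with $L\ge3$, then there is an $n$-rule $\rho$ with $\mathrm{Ant}^\rho(\mu)\le(4+\ln L)/L$.*

Anticipated shares can thus be made to vanish with individual risk, at a rate that is the same for all planning problems.

In terms of collective risk we can give an exact bound. Let

$$\Phi_k(\varepsilon)=\max_{1\le j\le k}\frac{\varepsilon^{1/j}}{j}.$$

This equals $\varepsilon^{1/k}/k$ for $\varepsilon\le e^{-k}$. For $0<\varepsilon<1$ it is at most $1/(e\ln(1/\varepsilon))$, whatever the value of $k$.

**Theorem 2.** *For every planning problem, protocol $\mu$ and integer $k\ge1$, there is a $k$-rule $\rho$ with $\mathrm{Ant}^\rho(\mu)\le\Phi_k(\varepsilon(\mu))$.*

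*Proof (sketch).* Reveal the plans in a fixed order. When a plan increases the risk, discount only the causes containing that agent, and by enough to cancel the increase. Every cause that occurs must be discounted by a total factor of at least $1/\varepsilon(\mu)$. All of this factor is due to its own members. The full proof is in Section A.3. ∎

Both theorems are preserved by averaging rules. The rules can therefore be made invariant under every renaming of agents, plans and states that preserves the problem and the protocol. In particular, they need not introduce a priority order among identical agents.

### 4.4 Anticipated Shares in Plan Selection

Let $D_k(x,s)$ be the largest number of causes in $x$ that have at most $k$ members each and no members in common. We can think of it as the number of separate accidents.

**Proposition 1.** *Let $\rho$ be a $k$-rule and let $\sigma$ be a protocol with $\mathrm{Ant}^\rho(\sigma)\le r$. Then $\mathbb E_{x\sim\sigma^s}D_k(x,s)\le nr$ in every state $s$. If the width is at most $k$, then $\varepsilon(\sigma)\le nr$.*

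*Proof.* By Definition 4 we have $D_k(x,s)\le\sum_i\rho_i(x,s)$. Since $x_i$ is independent of $x_{-i}$, each term has expectation at most $r$. If the width is at most $k$, then $D_k\ge1$ at every failure. ∎

Giving share 1 to every agent bearing CCR and taking $r=0$ recovers the coordination theorem of [12, Theorem 5]. It is stated there for passive responsibility, whose anticipation is equivalent to that of CCR. Our theorems provide the converse.

**Theorem 3.** *Let $\mu$ be any protocol for a planning problem, and let $k\ge1$.*

1. *There is a $k$-rule for which every cautious protocol has $\mathbb E\,D_k\le4n\,\lambda_k(\mu)^{1/k}$ in every state.*
2. *If the width is at most $k$, there is a $k$-rule for which every cautious protocol has collective risk at most $n\,\Phi_k(\varepsilon(\mu))$.*

*Proof.* A cautious protocol $\sigma$ satisfies $\mathrm{Ant}^\rho(\sigma)\le\mathrm{Ant}^\rho(\mu)$. Apply Proposition 1 to the rules of Theorems 1 and 2. ∎

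We may take $\mu$ to be an optimal protocol. It is used to design the rule, but the agents do not have to follow it or agree on which minimisers to use.

Passing from $\varepsilon$ to $\varepsilon^{1/k}$ is a substantial loss. Our last theorem shows that no rule can prevent it.

**Theorem 4.** *Let $1\le j\le n$, let $\delta\in(0,1)$ be rational, and put $u=n\delta/j$. There is a planning problem with $n$ agents and width at most $j$, and a protocol $\mu$ with $\varepsilon(\mu)=\lambda_j(\mu)=\delta^j$, such that for every $k\ge j$ and every $k$-rule $\rho$:*

1. *$\mathrm{Ant}^\rho(\mu)\ge\delta/j$, and $\mathrm{Ant}^\rho(\sigma)\ge\delta/(j+\delta)$ for every protocol $\sigma$;*
2. *every cautious protocol has collective risk at least $u/(1+u)$, and has $\mathbb E\,D_k\ge u/2$ in some state.*

*Proof (sketch).* The unknown initial state selects $j$ agents and a dangerous fraction $\delta$ of the actions of each. Failure occurs if all of them act dangerously, so their anticipated shares sum to at least $\delta$. Each agent can escape this danger by doing nothing, but doing nothing causes failure in one further state. Cautious agents balance the two risks, and in that state their risks accumulate. The full proof is in Section A.4. ∎

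This has four consequences for $k\le n$.

- With $j=k$, the exponent in Theorem 1 and in Theorem 3(1) is optimal. The constant 4 in Theorem 1 cannot be replaced by anything below $1/k$.
- If $j$ attains the maximum in $\Phi_k(\varepsilon)$ and $\varepsilon^{1/j}$ is rational, then Theorem 2 is exactly tight. Such values of $\varepsilon$ are dense in $(0,1)$.
- For these values, Theorem 3(2) is tight up to a factor $1+u$, where $u=n\Phi_k(\varepsilon)$.
- With $\delta=1/3$ and $L=j\ln3$, Corollary 1 is tight up to a factor $O(\ln L)$.

Randomisation is necessary in these planning problems, since every deterministic protocol fails in some initial state.

## 5 Computing and Implementing Attribution Rules

### 5.1 The Examination Procedure

Fix an initial state. Write $\mu_i$ for the mixed plan of agent $i$ in that state, and suppose that it has full support. For a partial plan $b$, put $\mu(b)=\prod_{i\in b}\mu_i(b_i)$.

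The procedure takes a joint plan $x$ and initial weights $w_0(b)\ge0$ on partial plans such that

$$\sum_{b\ni i}w_0(b)\le1\quad\text{for every agent }i.\tag{1}$$

It starts with $w=w_0$ and a uniformly random agent. An agent $i$ is examined as follows.

1. **Score.** Mark $i$ as examined. Let $G_i$ be the total current weight of the partial plans $b\ni i$ with $b_i=x_i$. The score of $i$ is $M_i=G_i/\mu_i(x_i)$.
2. **Update.** For each $b\ni i$, set $w(b)=0$ if $b_i\ne x_i$ or $G_i=0$. Otherwise divide $w(b)$ by $G_i\max\{1,\nu(b)\}$, where $\nu(b)$ is the number of unexamined members of $b$.
3. **Continue.** Stop if all agents have been examined. Otherwise, for each unexamined $j$, let $p_j$ be the total updated weight of the partial plans containing both $i$ and $j$. Select $j$ next with probability $p_j$. With the remaining probability, select a uniformly random unexamined agent.

The last step is well defined, because after the update

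$$\sum_jp_j=\sum_{b\ni i}\nu(b)\,w(b)\le1.$$

The order of examination is only a device for attribution. The agents themselves still act simultaneously.

**Example 3 (Changing Bays, continued).** Give weight $1/(n-1)$ to each possible collision. The procedure then walks from each robot to the robot whose bay it chose. It restarts at random whenever this leads to no new robot.

In a colliding pair, one robot is visited immediately after the other. Blame the second one, blame every robot that stays, and take each share to be the probability of being blamed. The walk reaches robot $i$ without reading its plan, and $i$ is blamed for a collision only if it chose the bay of the preceding robot. Its anticipated share in the uniform protocol is therefore at most $1/(n-1)$.

By Proposition 1, cautious robots now have at most $n/(n-1)$ collisions in expectation. Under the even split they could have $n/2$.

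### 5.2 Complexity Results

The weights used for Theorem 1 are defined by probabilities that can be estimated by sampling. This gives an efficient implementation when $k$ is small and the causes are listed explicitly.

**Proposition 2.** *Fix a state in which $\mu$ has full support. Suppose that we are given the list of its $\ell\ge1$ causes with at most $k$ members, a bound $\lambda\ge\lambda_k(\mu)$ and $\eta\in(0,1)$, and that we can evaluate and sample each $\mu_i$. With probability at least $1-\eta$ we can prepare a randomised attribution procedure for this state such that:*

1. *its shares satisfy Definition 4 in every run;*
2. *an agent using $\mu_i$ has expected share at most $4(4\lambda)^{1/k}$, whatever plans the others choose.*

*The preparation and each run take $2^{O(k)}\,\mathrm{poly}(n,\ell,\log(1/\eta))$ arithmetic operations and random draws.*

This does not include the cost of extracting the causes from a compact action theory.

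## 6 Conclusions and Future Work

We have shown that coordination by anticipated responsibility extends well beyond problems with responsibility-free plans. For plans chosen simultaneously and independently, any protocol in which contributive responsibility is rare has an attribution rule under which anticipated shares are low. The rule blames only contributors, and its guarantee does not depend on the size of the population. For causes with at most $k$ members the price is a $k$-th root, and this price cannot be avoided.

Three questions remain. First, the best constant in Theorem 1 lies between $1/k$ and 4, and we do not know its order of growth in $k$. A constant $O(1/k)$ would also remove the logarithm from Corollary 1. Second, our proofs apply to finite sets of reactive strategies if the rule can read those strategies, but they do not cover a rule that sees only the history. Third, it would be useful to identify planning problems where the rule can be computed directly from the action theory.

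## References

[1] N. Alon, B. Gunby, X. He, E. Shmaya and E. Solan. Identifying the deviator. arXiv:2203.03744, 2022.

[2] C. Baier, F. Funke and R. Majumdar. A game-theoretic account of responsibility allocation. *IJCAI*, 2021.

[3] M. Braham and M. van Hees. An anatomy of moral responsibility. *Mind* 121, 2012.

[4] M. Cardozo. Uniform equilibrium in absorbing games with finitely many players. arXiv:2612.27766, 2026.

[5] H. Chockler and J. Y. Halpern. Responsibility and blame: a structural-model approach. *Journal of Artificial Intelligence Research* 22, 2004.

[6] W. Damm and B. Finkbeiner. Automatic compositional synthesis of distributed systems. *FM*, 2014.

[7] G. De Giacomo, E. Lorini, T. Parker and G. Parretti. Computational grounding of responsibility attribution and anticipation in LTLf. arXiv:2410.14544, 2024.

[8] G. De Giacomo and M. Y. Vardi. Linear temporal logic and linear dynamic logic on finite traces. *IJCAI*, 2013.

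[9] L. H. Loomis and H. Whitney. An inequality related to the isoperimetric inequality. *Bulletin of the American Mathematical Society* 55, 1949.

[10] C. Mu and M. Najib. Counterfactual reasoning for causal responsibility attribution in probabilistic multi-agent systems. arXiv:2605.13077, 2026.

[11] J. Park and H. T. Pham. A proof of the Kahn–Kalai conjecture. *Journal of the American Mathematical Society* 37, 2024.

[12] T. Parker, U. Grandi and E. Lorini. Anticipating responsibility in multiagent planning. *ECAI*, 2023. arXiv:2307.16685.

[13] T. Parker, U. Grandi and E. Lorini. Responsibility in a multi-value strategic setting. arXiv:2410.17229, 2024.

[14] A. Ramdas, P. Grünwald, V. Vovk and G. Shafer. Game-theoretic statistics and safe anytime-valid inference. arXiv:2210.01948, 2022.

[15] A. Romashchenko, A. Shen and N. Vereshchagin. Combinatorial interpretation of Kolmogorov complexity. *Theoretical Computer Science* 271, 2002.

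[16] S. Shalev-Shwartz, S. Shammah and A. Shashua. On a formal model of safe and scalable self-driving cars. arXiv:1708.06374, 2017.

[17] S. Triantafyllou, A. Singla and G. Radanovic. On blame attribution for accountable multi-agent sequential decision making. *NeurIPS*, 2021.

[18] Z. Yin. Approximate equilibria in multiplayer Blackwell games. arXiv:2612.40161, 2026.

## A Supplementary Material

### A.1 Preliminary Reductions

A rule can be defined separately in each initial state. For Theorems 1 and 2 we therefore fix $s$, omit it from the notation, and write $\mu=\prod_i\mu_i$ for $\mu^s$. Let $\lambda$ and $\varepsilon$ be the values of $\lambda_k$ and of the collective risk in this state alone. Both claimed bounds are increasing in the risk. It is therefore enough to find shares satisfying Definition 4 for which

$$\max_i\ \max_{x_{-i}}\ \mathbb E_{x_i\sim\mu_i}\,\rho_i(x)\tag{2}$$

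is at most $4\lambda^{1/k}$ or $\Phi_k(\varepsilon)$ respectively.

We may assume that every $\mu_i$ has full support. Indeed, the share functions satisfying Definition 4 form a compact set that does not depend on $\mu$. Expression (2) is jointly continuous in $\rho$ and $\mu$, and both bounds are continuous in $\mu$. The general case follows by approximating $\mu$ by product distributions of full support and taking a convergent subsequence of share functions.

Let $\mathcal A$ be the set of causes with at most $k$ members. If $\mathcal A$ is empty, all shares can be zero. Otherwise $\omega$ is avoidable, and full support gives $0<\lambda\le\varepsilon<1$.

### A.2 Individual Risk

An agent may belong to many causes at once, so $\sum_{a\in\mathcal A,\,a\ni i}\mu(a)$ can be much larger than $\lambda$. The first lemma deals with this by passing to parts of causes.

**Lemma 1.** *There are numbers $\pi(b)\ge0$, one for each partial plan $b$, such that*

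$$\sum_{b\subseteq a}\pi(b)\ge1\quad\text{for every }a\in\mathcal A,\tag{3}$$

$$\sum_{b\ni i}\pi(b)\,\mu(b)\le2^{k-1}\lambda\quad\text{for every agent }i.\tag{4}$$

*Proof.* Call a non-empty coalition $K$ *tight* in a joint plan $z$ if:

- some $a\in\mathcal A$ with $a\subseteq z$ has a member in $K$; and
- every such $a$ satisfies $K\subseteq J(a)$.

For a joint plan $y$, let $y[b]$ be the result of replacing the plans of $J(b)$ by those of $b$. Define

$$\pi(b)=\Pr_{y\sim\mu}\big[J(b)\text{ is tight in }y[b]\big].$$

To prove (3), fix $a\in\mathcal A$ and any $y$. Consider the partial plans $b\subseteq a$ for which $y[b]$ contains an element of $\mathcal A$ with a member in $J(b)$. One of them is $a$ itself. Choose a minimal one, $b$.

Suppose that $a'\in\mathcal A$ is contained in $y[b]$ and that $K=J(a')\cap J(b)$ is a non-empty proper subset of $J(b)$. Let $b'$ be the restriction of $b$ to $K$. The joint plans $y[b]$ and $y[b']$ can differ only on $J(b)\setminus K$, which is disjoint from $J(a')$. Hence $a'\subseteq y[b']$, contradicting the minimality of $b$.

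Thus for every $y$ there is some $b\subseteq a$ such that $J(b)$ is tight in $y[b]$. Taking expectations gives (3).

To prove (4), fix a coalition $K$. If $b$ is drawn from $\prod_{j\in K}\mu_j$ and $y$ is drawn independently from $\mu$, then $y[b]$ has distribution $\mu$. Therefore

$$\sum_{b:\,J(b)=K}\pi(b)\,\mu(b)=\Pr_{z\sim\mu}[K\text{ is tight in }z].$$

The left side of (4) is thus the expected number of tight coalitions containing $i$. If there is such a coalition in $z$, then $i$ belongs to some $a\in\mathcal A$ with $a\subseteq z$. This event has probability at most $\lambda$. Fix one such $a$. Every tight coalition containing $i$ meets $J(a)$, and so is a subset of $J(a)$. There are at most $2^{k-1}$ subsets of $J(a)$ that contain $i$. ∎

**Lemma 2.** *Run the procedure of Section 5.1 with initial weights satisfying (1).*

*(i) In every run on a joint plan $x$, every partial plan $b\subseteq x$ satisfies*

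$$\frac{w_0(b)}{\mu(b)}\le(|b|-1)!\,\prod_{i\in b}M_i.$$

*(ii) For every $i$ and every fixed $x_{-i}$ we have $\mathbb E\,M_i\le2$, where the expectation is over $x_i\sim\mu_i$ and the random choices of the procedure.*

*Proof.* (i) We may assume that $w_0(b)>0$. The weight of $b$ changes only when one of its members $i$ is examined. Since $b\subseteq x$, this weight is then counted in $G_i$. So $G_i>0$, and the new weight of $b$ is positive and at most 1.

Over these examinations, $\nu(b)$ takes the values $|b|-1,\dots,1,0$. The final weight of $b$ is therefore

$$\frac{w_0(b)}{(|b|-1)!\,\prod_{i\in b}G_i}\le1.$$

The claim follows because $\prod_{i\in b}G_i=\mu(b)\prod_{i\in b}M_i$.

(ii) Fix $i$ and $x_{-i}$. Up to and including the selection of $i$, the procedure does not read $x_i$. This part of the run is therefore independent of $x_i$. At the moment when $i$ is selected, let $W$ be the total weight of the partial plans containing $i$. Conditional on the run so far, the expected score is

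$$\sum_{v\in X_i}\mu_i(v)\,\frac{\sum_{b\ni i,\ b_i=v}w(b)}{\mu_i(v)}=W.$$

It remains to bound $\mathbb E\,W$. For $1\le t<n$, let $P_t$ be the value of $p_i$ computed at the end of the $t$-th examination, or 0 if $i$ has been examined by then.

Consider a partial plan $b\ni i$ at the moment when $i$ is selected. If none of its members has been examined, it has its initial weight. Otherwise its weight was last set when one of its members was examined, say at step $t$, and that weight is counted in $P_t$. By (1),

$$W\le1+\sum_{t=1}^{n-1}P_t.$$

Conditional on the first $t$ examinations, $i$ is the next agent with probability at least $P_t$. Since $i$ is examined only once,

$$\sum_{t=1}^{n-1}\mathbb E\,P_t\le\sum_{t=1}^{n-1}\Pr[i\text{ is examined at step }t+1]\le1.$$

Hence $\mathbb E\,M_i=\mathbb E\,W\le2$. ∎

**Proof of Theorem 1.** Put $\theta=\lambda^{1/k}$. Call an agent *involved* in $x$ if it belongs to some $a\in\mathcal A$ with $a\subseteq x$. Involved agents bear CCR, and we give all other agents share 0.

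If $4\theta\ge1$, give every involved agent share 1. Otherwise, run the procedure with

$$w_0(b)=\frac{\pi(b)\,\mu(b)}{2^{k-1}\lambda}.$$

These weights satisfy (1) by (4).

Consider any run on $x$ and any $a\in\mathcal A$ with $a\subseteq x$. Put $T=\sum_{i\in a}M_i$ and $R=\max\{T,2\}$. Expanding $T^j$ shows that

$$\sum_{b\subseteq a,\ |b|=j}\ \prod_{i\in b}M_i\le\frac{T^j}{j!}.$$

Since $R\ge2$, we also have $\sum_{j=1}^kR^j\le2R^k$. By (3) and Lemma 2(i),

$$1\le\sum_{b\subseteq a}\pi(b)=2^{k-1}\lambda\sum_{b\subseteq a}\frac{w_0(b)}{\mu(b)}\le2^{k-1}\lambda\sum_{j=1}^k\frac{T^j}{j}\le2^k\lambda R^k=(2\theta R)^k.$$

So $R\ge1/(2\theta)>2$, which means that $T=R\ge1/(2\theta)$. It follows that in every run

$$\sum_{i\in a}\min\{1,\,2\theta M_i\}\ge1.$$

For an involved agent, define $\rho_i(x)$ as the expectation of $\min\{1,2\theta M_i\}$ over the random choices of the procedure. These shares satisfy Definition 4. By Lemma 2(ii), expression (2) is at most $4\theta$. ∎

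**Proof of Corollary 1.** Let $k=\lfloor L/\ln L\rfloor\ge1$ and take the $k$-rule of Theorem 1. For every agent bearing CCR, raise its share to $1/(k+1)$ if it is lower. Every cause with more than $k$ members now also has total share at least 1, so we have an $n$-rule. The anticipated shares in $\mu$ are at most

$$4e^{-L/k}+\frac1{k+1}\le\frac4L+\frac{\ln L}{L}.$$

∎

### A.3 Collective Risk

**Lemma 3.** *There are functions $N_t(x_1,\dots,x_t)\ge0$, for $t=1,\dots,n$, such that $\mathbb E_{x_t\sim\mu_t}N_t\le1$ for all $x_1,\dots,x_{t-1}$, and*

$$\prod_{i\in a}\max\{1,N_i\}\ge\frac1\varepsilon$$

*for every joint plan $x$ and every cause $a\subseteq x$.*

*Proof.* We define the functions in order. Once $N_1,\dots,N_t$ are defined, put

$$d_t(a)=\prod_{i\in a,\ i\le t}\frac1{\max\{1,N_i\}},$$

$$Z_t=\mathbb E_{y\sim\mu}\max\big\{d_t(a):a\text{ is a cause and }a\subseteq(x_1,\dots,x_t,y_{t+1},\dots,y_n)\big\}.$$

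The maximum of an empty set is 0. Both quantities depend on $x$ only through $x_1,\dots,x_t$, and $Z_0=\varepsilon$. We will choose $N_t$ so that $Z_t\le Z_{t-1}$.

Fix $x_1,\dots,x_{t-1}$. For $v\in X_t$, consider the causes contained in $(x_1,\dots,x_{t-1},v,y_{t+1},\dots,y_n)$. Let $A(y)$ be the maximum of $d_{t-1}$ over those that do not contain agent $t$. This does not depend on $v$. Let $B(v,y)$ be the maximum over those that do contain $t$. Writing $z_+=\max\{z,0\}$, put

$$g(v)=\mathbb E_y\big(B(v,y)-A(y)\big)_+,\qquad\bar g=\mathbb E_{v\sim\mu_t}\,g(v).$$

Since $y_t$ is independent of $y_{t+1},\dots,y_n$, we have $Z_{t-1}=\mathbb E_yA(y)+\bar g$.

Define $N_t=g(x_t)/\bar g$. If $\bar g=0$, then $g$ vanishes by full support, and we put $N_t=0$. In both cases $\mathbb E_{x_t}N_t\le1$, and $C=\max\{1,N_t\}$ satisfies $g(x_t)/C\le\bar g$.

Because $C\ge1$ and $A\ge0$,

$$\max\{A,B/C\}=A+\frac{(B-CA)_+}{C}\le A+\frac{(B-A)_+}{C}.$$

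Taking expectations over $y$ with $v=x_t$ gives

$$Z_t\le\mathbb E_yA(y)+\frac{g(x_t)}{C}\le Z_{t-1}.$$

Finally, every cause $a\subseteq x$ has $d_n(a)\le Z_n\le\varepsilon$, which is the required inequality. ∎

**Proof of Theorem 2.** Give share $\min\{1,\Phi_k(\varepsilon)N_i\}$ to each agent bearing CCR, and 0 to the others. By Lemma 3, expression (2) is at most $\Phi_k(\varepsilon)$.

Let $a\subseteq x$ be a cause with at most $k$ members, and let $j$ be the number of its members with $N_i>1$. The product of these $j$ values is at least $1/\varepsilon>1$, so $1\le j\le k$. By the inequality of arithmetic and geometric means,

$$\sum_{i\in a}N_i\ge j\,\varepsilon^{-1/j}\ge\frac1{\Phi_k(\varepsilon)}.$$

The shares of the members of $a$ therefore sum to at least 1. ∎

### A.4 Lower Bounds

**Proof of Theorem 4.** Write $\delta=d/m$ with integers $0<d<m$. Plans have length one, and each agent has the actions $1,\dots,m$ and $\mathit{skip}$. No agent can distinguish any two initial states. The states are as follows.

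- There is a state $s_*$, in which $\omega$ holds exactly when some agent skips.
- For each coalition $K$ of $j$ agents and each family $U=(U_i)_{i\in K}$ of $d$-element subsets of $\{1,\dots,m\}$, there is a state $s_{K,U}$. In this state $\omega$ holds exactly when $x_i\in U_i$ for all $i\in K$.

With one proposition naming each state, $\omega$ is a Boolean combination of these propositions and statements about the agents' actions. The actions need not have any effects.

In $s_*$ the causes are the single agents skipping. In $s_{K,U}$ they are the partial plans for $K$ with $a_i\in U_i$ for all $i\in K$, since any member left out could skip. So the width is at most $j$. The protocol $\mu$ in which every agent is uniform on $\{1,\dots,m\}$ has $\varepsilon(\mu)=\lambda_j(\mu)=\delta^j$.

Fix a $k$-rule $\rho$ with $k\ge j$. For a distribution $\tau$ on $\{1,\dots,m\}$, put

$$c_i(\tau)=\max_{K,U}\ \max_{x_{-i}}\ \mathbb E_{x_i\sim\tau}\,\rho_i(x,s_{K,U}).$$

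Let $c_i\in[0,1]$ be the minimum of this function, attained at $\tau_i$. We claim that

$$\sum_{i\in K}c_i\ge\delta\quad\text{for every coalition }K\text{ of }j\text{ agents}.\tag{5}$$

For $i\in K$, let $U_i$ consist of $d$ actions of greatest probability under $\tau_i$, so that $\tau_i(U_i)\ge\delta$. Let the members of $K$ draw independently from $\tau_i$ conditioned on $U_i$, and let all other agents skip. In $s_{K,U}$ the plans of $K$ always form a cause, so their shares sum to at least 1. Conditioning multiplies the probability of each of $i$'s actions by at most $1/\delta$, so the expected share of $i$ is at most $c_i/\delta$. This proves (5).

Averaging (5) over all $K$ gives $\sum_ic_i\ge n\delta/j=u$. In particular some $c_i$ is at least $\delta/j$, and hence $\mathrm{Ant}^\rho(\mu)\ge\delta/j$.

Now consider a mixed plan for $i$ that skips with probability $q$ and otherwise follows $\tau$. In $s_*$, Definition 4 forces the share of $i$ to be 1 if it skips and 0 otherwise. In every other state, an agent who skips has share 0. The anticipated share is therefore

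$$\max\{q,\ (1-q)\,c_i(\tau)\}.$$

Put $q_i=c_i/(1+c_i)$. The choice $q=q_i$ and $\tau=\tau_i$ gives the value $q_i$. If $q>q_i$, the first term exceeds $q_i$. If $q<q_i$, then $c_i>0$ and the second term exceeds $q_i$. So the least anticipated share of $i$ is $q_i$, and every minimiser skips with probability exactly $q_i$. Since some $c_i$ is at least $\delta/j$, some $q_i$ is at least $\delta/(j+\delta)$. This completes part 1.

In $s_*$, a cautious protocol fails with probability

$$1-\prod_i\frac1{1+c_i}\ \ge\ 1-\frac1{1+\sum_ic_i}\ \ge\ \frac u{1+u}.$$

In the same state $D_k$ is the number of agents who skip. Its expectation is $\sum_iq_i\ge\frac12\sum_ic_i\ge u/2$. This proves part 2. ∎

### A.5 Complexity Results

**Proof of Proposition 2.** At most $2^k\ell$ partial plans are contained in a listed cause, and we only put weight on these. Draw

$$\left\lceil2^{2k+3}\ln\!\big(2^{k+1}\ell/\eta\big)\right\rceil$$

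independent joint plans $y\sim\mu$. For each such partial plan $b$, let $\hat\pi(b)$ be the fraction of samples for which $J(b)$ is tight in $y[b]$. Tightness can be checked by scanning the list.

By Hoeffding's inequality and a union bound, with probability at least $1-\eta$ we have $|\hat\pi(b)-\pi(b)|\le2^{-k-2}$ for all of these $b$. Assume that this holds. Put $\pi'(b)=2\hat\pi(b)$ if $\hat\pi(b)\ge2^{-k-1}$, and $\pi'(b)=0$ otherwise.

The argument for (3) applies to every sample, so $\sum_{b\subseteq a}\hat\pi(b)\ge1$ for every $a\in\mathcal A$. The discarded terms contribute at most $1/2$ to this sum, so $\pi'$ satisfies (3). Every retained $b$ has $\pi(b)\ge\hat\pi(b)/2$, so $\pi'\le4\pi$. Thus $\pi'$ satisfies (4) with $4\lambda$ in place of $\lambda$.

The proof of Theorem 1 uses only these two properties of $\pi$. Apply it with $\pi'$ and $\theta=(4\lambda)^{1/k}$. If $4\theta\ge1$, give share 1 to every involved agent. Otherwise give them the shares $\min\{1,2\theta M_i\}$ from a single run. In both cases Definition 4 holds in every run, and an agent using $\mu_i$ has expected share at most $4\theta$.

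A run consists of $n$ examinations, each of which scans at most $2^k\ell$ partial plans. Together with the sampling, this gives the stated cost. ∎
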